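\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,bm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\tr}{{\mathrm{trace}}}

\title{\LARGE \bf On a Short Proof of Uniqueness and Convergence for the
Parameterized Minimum Volume Outer Ellipsoid of a Minkowski Sum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit Halder's results that the optimality condition for the
parameterized minimum volume outer ellipsoid (MVOE) of the Minkowski sum of two
ellipsoids has a unique positive root, and that a fixed point iteration finds
this root from every positive initial guess. We deduce both, in every
dimension, from the intermediate value theorem and two quotients that are
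increasing by inspection. The proof also shows that each iteration at least
halves the logarithmic error, and an example shows this factor to be the best
possible.
\end{abstract}

\section{Introduction}
For sets $\mathcal{X},\mathcal{Y}\subset\mathbb{R}^{d}$, adding every point of
one to every point of the other produces their Minkowski sum
\[
\mathcal{X}\,\dot{+}\,\mathcal{Y}
:=\{\bm{x}+\bm{y}\mid \bm{x}\in\mathcal{X},\ \bm{y}\in\mathcal{Y}\}.
\]
This operation governs the spread of uncertainty in linear control systems. For
instance, if $\bm{x}(t+1)=\bm{F}\bm{x}(t)+\bm{G}\bm{u}(t)$ with
$\bm{x}(t)\in\mathcal{X}$ and $\bm{u}(t)\in\mathcal{U}$, then the reach set at
time $t+1$ is $\bm{F}\mathcal{X}\,\dot{+}\,\bm{G}\mathcal{U}$. Ellipsoids are
not closed under this operation, so ellipsoidal calculus
\cite{Schweppe,Chernousko,MaksarovNorton,KurzhanskiValyi,Durieu} encloses the
sum in a parameterized family of ellipsoids and selects the smallest member.
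With volume as the measure of size, that member is the \emph{parameterized
minimum volume outer ellipsoid} (MVOE).

For two summands, the parameter is a positive scalar. Halder \cite{Halder}
stated two theorems about it: the first order optimality condition has exactly
one positive root \cite[Thm.~2]{Halder}, and a certain fixed point iteration
converges to this root from any positive initial guess \cite[Thm.~3]{Halder}.
His argument for the first uses elementary symmetric polynomials and Descartes'
rule of signs. His argument for the second uses the concavity of a quotient of
sums, the Hilbert metric, and Banach's theorem. The same methods reappear in
\cite{HalderPsum}.

The uniqueness has a longer history \cite{Chernousko,MaksarovNorton}, and the
volume minimization is known to be a convex program in suitable variables
\cite[Thm.~4.3]{Durieu}. Recently, Kaminaga and Sasahara treated a more general
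iteration for matrix ellipsoids. They proved convergence to the set of
stationary points through Zangwill's theorem \cite{KS1}, and strict convexity
in logarithmic variables through a Hessian computation \cite{KS2}. The work
closest in method to ours is that of Cohen and Peng \cite{CohenPeng} on Lewis
weights. From it we take the idea of tracking multiplicative errors, which a
square root then shrinks (see Remark~\ref{rem:CP}).

We have two aims here:
\begin{enumerate}
\item to prove both theorems of \cite{Halder} by one short argument that needs
no convexity or concavity, no polynomial expansion, and no fixed point theorem,
\item to read off the sharp rate of convergence from that argument.
\end{enumerate}

Section II recalls the optimization problem. Section III derives the optimality
condition and then gives the whole proof, which consists of
Lemma~\ref{lem:half} and Theorem~\ref{thm:main}. Section IV draws consequences
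for computation, Section V shows that the rate is sharp, and conclusions follow
in Section VI.

\subsection*{Preliminaries}
\subsubsection{Notations}
We write $\mathbb{R}_{+}:=(0,\infty)$, and $\mathbb{S}_{+}^{d}$ for the set of
real $d\times d$ symmetric positive definite matrices. Sums and products over
$i$ run from $1$ to $d$.

\subsubsection{Ellipsoids}
For $\bm{q}\in\mathbb{R}^{d}$ and $\bm{Q}\in\mathbb{S}_{+}^{d}$, put
\[
\mathcal{E}(\bm{q},\bm{Q}):=\{\bm{x}\in\mathbb{R}^{d}:
(\bm{x}-\bm{q})^{\top}\bm{Q}^{-1}(\bm{x}-\bm{q})\leq 1\}.
\]
Its volume is $\sqrt{\det\bm{Q}}$ times that of the unit ball, and its support
function is
$\bm{\ell}\mapsto\bm{\ell}^{\top}\bm{q}+\sqrt{\bm{\ell}^{\top}\bm{Q}\bm{\ell}}$.

\section{Outer Ellipsoids for the Minkowski Sum}
\subsection{The Parameterization}
Fix $\bm{Q}_{1},\bm{Q}_{2}\in\mathbb{S}_{+}^{d}$. The classical family of shape
matrices \cite{Schweppe,Chernousko,MaksarovNorton,KurzhanskiValyi} is
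\[
\bm{Q}(\beta):=\left(1+\beta^{-1}\right)\bm{Q}_{1}+(1+\beta)\bm{Q}_{2},
\qquad \beta\in\mathbb{R}_{+}.
\]
Applying $(a+b)^{2}\leq(1+\beta^{-1})a^{2}+(1+\beta)b^{2}$ to the square roots
in the support functions gives
\[
\mathcal{E}(\bm{q}_{1},\bm{Q}_{1})\,\dot{+}\,\mathcal{E}(\bm{q}_{2},\bm{Q}_{2})
\subseteq\mathcal{E}(\bm{q}_{1}+\bm{q}_{2},\bm{Q}(\beta)).
\]

\subsection{Minimizing the Volume}
The parameterized MVOE is therefore found by solving
\begin{equation}
\underset{\beta>0}{\text{minimize}}\ \log\det\bm{Q}(\beta).
\label{eq:problem}
\end{equation}

\section{Analysis}
\subsection{Optimality Condition}
We first recover the equation and the iteration studied in \cite{Halder}. The
eigenvalues $\lambda_{1},\ldots,\lambda_{d}$ of
$\bm{R}:=\bm{Q}_{1}^{-1}\bm{Q}_{2}$ are positive, because $\bm{R}$ is similar
to $\bm{Q}_{1}^{-1/2}\bm{Q}_{2}\bm{Q}_{1}^{-1/2}\in\mathbb{S}_{+}^{d}$. Call
the smallest and largest of them $\lambda_{\min}$ and $\lambda_{\max}$. From
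\[
\det\bm{Q}(\beta)=\det\bm{Q}_{1}\prod_{i}
\left[\left(1+\beta^{-1}\right)(1+\beta\lambda_{i})\right],
\]
we obtain
\begin{equation}
\frac{\mathrm{d}}{\mathrm{d}\beta}\log\det\bm{Q}(\beta)
=-\frac{h(\beta)}{\beta(1+\beta)},
\label{eq:derivative}
\end{equation}
where
\begin{equation}
h(\beta):=\sum_{i}\frac{1-\beta^{2}\lambda_{i}}{1+\beta\lambda_{i}}.
\label{eq:h}
\end{equation}
The optimality condition is thus $h(\beta)=0$. In \cite{Halder} it is also
written in terms of the polynomial $-h(\beta)\prod_{i}(1+\beta\lambda_{i})$,
which has the same positive roots.

Solving $h(\beta)=0$ for the factor $\beta^{2}$ shows that the positive roots
of $h$ are exactly the fixed points of the map
$g:\mathbb{R}_{+}\to\mathbb{R}_{+}$,
\begin{equation}
g(x):=\left(\frac{\sum_{i}\frac{1}{1+x\lambda_{i}}}
{\sum_{i}\frac{\lambda_{i}}{1+x\lambda_{i}}}\right)^{\!1/2}.
\label{eq:g}
\end{equation}
The iteration in question is
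\begin{equation}
\beta_{n+1}=g(\beta_{n}),\qquad n=0,1,2,\ldots
\label{eq:iteration}
\end{equation}

\subsection{Uniqueness of $\beta_{+}$ and Convergence}
One estimate on $g$ is all that we need.

\begin{lemma}\label{lem:half}
For all $x,y\in\mathbb{R}_{+}$,
\[
|\log g(x)-\log g(y)|\leq\tfrac{1}{2}\,|\log x-\log y|.
\]
\end{lemma}
\begin{proof}
As $x$ grows, each $\frac{x}{1+x\lambda_{i}}$ increases and each
$\frac{1}{1+x\lambda_{i}}$ decreases. Hence both quotients of positive sums
\[
x\,g(x)^{2}=\frac{\sum_{i}\frac{x}{1+x\lambda_{i}}}
{\sum_{i}\frac{\lambda_{i}}{1+x\lambda_{i}}},
\qquad
\frac{x}{g(x)^{2}}=\frac{\sum_{i}\frac{x\lambda_{i}}{1+x\lambda_{i}}}
{\sum_{i}\frac{1}{1+x\lambda_{i}}}
\]
are increasing. Taking logarithms, we get for $x\geq y$ that
\[
(\log x-\log y)\pm 2\left(\log g(x)-\log g(y)\right)\geq 0
\]
with either sign, which is the claim.
\end{proof}

The next statement contains Theorems 2 and 3 of \cite{Halder}.

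\begin{theorem}\label{thm:main}
For any $d\geq 1$ and $\lambda_{1},\ldots,\lambda_{d}>0$, the function $h$ has
exactly one positive root $\beta_{+}$; equivalently, $g$ has exactly one fixed
point. For every $\beta_{0}\in\mathbb{R}_{+}$, the iterates
(\ref{eq:iteration}) converge to $\beta_{+}$, with
\begin{equation}
\left|\log\frac{\beta_{n}}{\beta_{+}}\right|
\leq 2^{-n}\left|\log\frac{\beta_{0}}{\beta_{+}}\right|.
\label{eq:rate}
\end{equation}
\end{theorem}
\begin{proof}
Since $h(0)=d>0$, and $h(\beta)<0$ once $\beta^{2}\lambda_{\min}>1$, the
continuous function $h$ has a positive root $\beta_{+}$. As
$g(\beta_{+})=\beta_{+}$, applying Lemma~\ref{lem:half} $n$ times with
$y=\beta_{+}$ gives (\ref{eq:rate}), so $\beta_{n}\to\beta_{+}$ for every
$\beta_{0}$. If $\beta_{0}$ is itself a positive root of $h$, then the iterates
are constant, which forces $\beta_{0}=\beta_{+}$.
\end{proof}

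\begin{corollary}
The root $\beta_{+}$ is the unique global minimizer in (\ref{eq:problem}).
\end{corollary}
\begin{proof}
Having no other positive root, $h$ is positive on $(0,\beta_{+})$ and negative
on $(\beta_{+},\infty)$. Now use (\ref{eq:derivative}).
\end{proof}

The proof is complete. The following remarks compare it with earlier arguments.

\begin{remark}
We claim no novelty for the uniqueness taken alone. It also follows from the
fact that each summand in (\ref{eq:h}) has a negative derivative, which shows
in addition that the root is simple. The derivation in \cite{Halder}, however,
relies on the assertion (Lemma 2 and Corollary 1 therein) that all but the last
two coefficients of the associated polynomial are positive. This can fail: for
$d=3$ and $\lambda_{1}=\lambda_{2}=\lambda_{3}=2$, the polynomial is
\[
3(2\beta^{2}-1)(2\beta+1)^{2}=24\beta^{4}+24\beta^{3}-6\beta^{2}-12\beta-3.
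\]
\end{remark}

\begin{remark}
The main saving is in the convergence. The proofs in \cite{Halder,HalderPsum}
assert that $g(x)^{2}$ is increasing and concave, and leave the verification to
the reader. They then pass to $g$ by a composition rule, quote a result on
concave maps in the Hilbert metric, and invoke Banach's theorem. That last step
needs a uniform contraction constant, which monotonicity and concavity alone do
not supply, as the map $x\mapsto x+1$ shows. Lemma~\ref{lem:half} replaces this
chain. It does not even require knowing that $g$ is monotone: in $g(x)^{2}$ the
numerator and the denominator both decrease, but after the factor $x$ is
inserted they move in opposite directions.
\end{remark}

\begin{remark}\label{rem:CP}
To see the link with \cite{CohenPeng}, take $\alpha_{1},\alpha_{2}>0$, set
$\bm{P}:=\sum_{k}\alpha_{k}^{-1}\bm{Q}_{k}$, and consider the update
\begin{equation}
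\alpha_{k}\leftarrow\sqrt{\tr\left(\bm{P}^{-1}\bm{Q}_{k}\right)}.
\label{eq:lewis}
\end{equation}
With $\beta:=\alpha_{1}/\alpha_{2}$, we have
$\bm{P}^{-1}=\alpha_{1}(\bm{I}+\beta\bm{R})^{-1}\bm{Q}_{1}^{-1}$, so
(\ref{eq:lewis}) sends $\beta$ to $g(\beta)$. Up to normalization,
(\ref{eq:lewis}) is the vector-valued case of the update in \cite{KS1}. With
any number of rank one matrices $\bm{Q}_{k}$, it is the $\ell_{1}$ Lewis weight
iteration. Cohen and Peng \cite[Lemma~3.2, Cor.~3.4]{CohenPeng} showed that the
latter contracts the logarithms of the weights by the factor $1/2$, using the
behavior of the Loewner order under inversion, and then applied Banach's
theorem. See \cite{ManojOvsiankin} for a block version, and
\cite{SraHosseini} for logarithmic contractions on positive definite matrices.
Lemma~\ref{lem:half} is a scalar counterpart of the Cohen--Peng estimate. Our
argument dispenses with the lifting (\ref{eq:lewis}), the matrix inequalities,
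and the fixed point theorem.
\end{remark}

\section{Algorithmic Consequences}
\subsection{Bracketing $\beta_{+}$}
By (\ref{eq:g}), $g(x)^{-2}$ is an average of the $\lambda_{i}$ with positive
weights. Consequently,
\begin{equation}
\lambda_{\max}^{-1/2}\leq g(x)\leq\lambda_{\min}^{-1/2}
\quad\text{for all }x\in\mathbb{R}_{+}.
\label{eq:bracket}
\end{equation}
This brackets $\beta_{+}=g(\beta_{+})$ in every dimension.

\subsection{Stopping the Fixed Point Iteration}
The error $\varepsilon_{n}:=|\log(\beta_{n}/\beta_{+})|$ can now be bounded by
known quantities.

\begin{proposition}
For every $\beta_{0}\in\mathbb{R}_{+}$ and $n\geq 1$,
\[
\varepsilon_{n}\leq 2^{-n}\log\frac{\lambda_{\max}}{\lambda_{\min}}
\quad\text{and}\quad
\varepsilon_{n}\leq\left|\log\frac{\beta_{n}}{\beta_{n-1}}\right|.
\]
\end{proposition}
\begin{proof}
Both $\beta_{1}$ and $\beta_{+}$ lie in the bracket (\ref{eq:bracket}), so
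$\varepsilon_{1}\leq\frac{1}{2}\log(\lambda_{\max}/\lambda_{\min})$. Starting
(\ref{eq:rate}) from $\beta_{1}$ gives the first bound. The second follows from
\[
2\varepsilon_{n}\leq\varepsilon_{n-1}
\leq\varepsilon_{n}+|\log(\beta_{n}/\beta_{n-1})|,
\]
where we used Lemma~\ref{lem:half} and the triangle inequality.
\end{proof}

\section{A 2D Example}
Let $\bm{Q}_{1}=\bm{I}$ and $\bm{Q}_{2}=\mathrm{diag}(L,L^{-1})$ with $L>1$,
and put $s:=L+L^{-1}$. Then
\[
g(x)=\left(\frac{2+sx}{s+2x}\right)^{\!1/2},\qquad\beta_{+}=1.
\]
Since $s>2$, this map is injective, so iterates starting at $\beta_{0}\neq 1$
never equal $1$. They converge to $1$ by Theorem~\ref{thm:main}, and therefore
\[
\lim_{n\to\infty}\frac{\varepsilon_{n+1}}{\varepsilon_{n}}
=g'(1)=\frac{1}{2}\cdot\frac{s-2}{s+2}.
\]
This limit tends to $1/2$ as $L\to\infty$. Hence no smaller factor independent
of the data can replace $1/2$ in Lemma~\ref{lem:half} or in (\ref{eq:rate}),
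even in the plane.

\section{Conclusions}
We gave a short proof of the uniqueness and convergence theorems of
\cite{Halder} for the parameterized MVOE of the Minkowski sum of two
ellipsoids. The intermediate value theorem supplies a root of the optimality
condition. Because $x\,g(x)^{2}$ and $x/g(x)^{2}$ both increase, that root
attracts every orbit, and so it is the only one. The same observation gives a
sharp rate of convergence that does not depend on the dimension.

\section*{Acknowledgement}
The iteration (\ref{eq:iteration}) is taken from \cite{Halder}, where it is
credited to a suggestion of Suvrit Sra.

\end{document}
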